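# Spike onset produces the critical power law in layered networks of class 1 model neurons

Claude

*Autonomous unpublished manuscript*

**In visual cortex, the variance of the nth principal component of responses to d-dimensional stimuli decays only slightly faster than $n^{-1-2/d}$. Smoothness of the code forbids slower decay, but does not explain why the bound is nearly reached. Here we derive both the bound and its saturation from the dynamics of spike initiation. We study infinitely wide, noise-free, layered networks of one-variable class 1 neurons driven by constant or periodic currents. The circuit may supply any bounded drive that is Lipschitz in earlier activity, provided weights and thresholds carry independent Gaussian jitter, however small. For every bounded stimulus ensemble of finite positive quantization dimension d, we prove that every layer has eigenspectrum $n^{-1-2/d+o(1)}$. This follows from two non-asymptotic inequalities that hold for all bounded ensembles, including finite sets of images. The code is nowhere differentiable, yet it preserves fractal dimension. The proof rests on a sharp result in circle dynamics: in a monotone Lipschitz family of uniformly $C^3$ circle diffeomorphisms, the derivative of the rotation number is locally in $L^p$ for every $p<2$. In this model the critical exponent needs neither learning nor tuning.**

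## Introduction

Stringer et al. [1] found that the eigenspectrum of mouse visual cortex follows a power law $n^{-\alpha}$. The exponent was close to 1 for natural images, and a little above $1+2/d$ for ensembles of dimension $d=8$, 4 and 1. They also proved that a differentiable code must have $\alpha\ge 1+2/d$. That theorem leaves $\alpha$ free to be much larger. Why the cortex stays near the bound, for each $d$, is the main question their work raises.

One answer is optimization: the code may balance efficiency against generalization [1], or information against energy [2]. Another is network dynamics, which can produce power laws whose exponents depend on coupling strength [3].

A third line of work concerns wide networks with isotropic random weights and inputs on a $d$-sphere. For one layer, an activation function that rises from threshold as $x^\gamma$ gives $\alpha=1+(2\gamma+1)/d$. This is proved for integer $\gamma$ [4–6], and was proposed for general rectified powers in [7]. The borderline between fractal and differentiable random networks is discussed in [8]. In these studies $\gamma$ is a modeling choice.

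We start from the observation that the measured law corresponds to $\gamma=1/2$, and that spike generation supplies this value. A class 1 neuron begins to fire through a saddle-node bifurcation on a circle, and its rate grows as the square root of the excess current [9, 10]. Regular-spiking cortical cells show class 1 onset in slices [11].

Here we turn this observation into a theorem. It starts from the differential equation of a neuron, and assumes no activation function, no symmetry of the circuit, and no manifold structure for the stimuli.

## Layered networks of spiking neurons

Each neuron is a phase moving on a circle, and each revolution is a spike (Methods). We call the neuron *smooth* if its velocity is bounded, has three bounded derivatives, and does not decrease with input current. We call it *class 1* if it also has a threshold, a convex subthreshold velocity, and a spike that cannot run backwards. The quadratic integrate-and-fire neuron with saturating input is an example.

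The neurons form finitely many layers, each infinitely wide, which communicate through firing rates. A cell's current has two parts. The first is the drive supplied by the circuit. It is bounded, Lipschitz in the stimulus and in earlier layers, and constant or periodic in time. It is otherwise arbitrary, so it can represent Gabor filters, normalization or learned features. The second part is Gaussian jitter in the cell's weights and threshold, of any fixed size $\varepsilon>0$. The jitter differs between cells but not between trials.

## Single neurons lie on the border of differentiability

The differentiability condition in [1] is a finite mean squared derivative. We therefore asked which moments of a neuron's gain are finite, where gain is the slope of rate against current. Under periodic drive this curve is typically a devil's staircase, with infinitely many mode-locked plateaus.

We prove that the gain of every smooth neuron has a finite $p$th moment for all $p<2$, uniformly over periodic waveforms (Theorem 2). For every class 1 neuron the second moment is infinite (Theorem 1). Smooth phase dynamics can thus miss the differentiability condition only marginally, and class 1 dynamics always do miss it.

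Populations inherit this property (Theorem 3). In a class 1 network, difference quotients of the code diverge at every non-isolated stimulus. Yet the set of responses has the same Minkowski dimension as the set of stimuli.

## Eigenspectrum and stimulus geometry

Let $\Lambda_n$ be the variance beyond the first $n$ principal components. Let $D_n$ be the smallest mean squared error with which the stimuli can be represented by $n$ prototypes. Any 1-Lipschitz code has $\Lambda_n\le D_n$.

Our main result (Theorem 4) is that every layer of a class 1 network satisfies

$$
\frac{c\,D_{2n}}{\log(en/D_{2n})}\;\le\;\Lambda_n\;\le\;C_\eta\,D_n^{1-\eta}
$$

for all $n\ge1$ and $0<\eta<1$. Once stimuli are scaled to lie in a fixed ball, the constants depend neither on their distribution nor on the number of pixels. Apart from a logarithm and constant factors, the network is therefore as high-dimensional as any smooth code, even one designed for the particular ensemble and the particular $n$.

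## Power law and stimulus dimensionality

A $d$-dimensional ensemble has $D_n=n^{-2/d+o(1)}$, and the two bounds give $\lambda_n=n^{-1-2/d+o(1)}$ (Corollary 4.1). One fixed network therefore shows exponents 3, 1.5 and 1.25 when presented with ensembles of dimension 1, 4 and 8. An invertible linear filter on the pixels, such as whitening, preserves $d$ and so preserves the exponent.

For infinite-dimensional ensembles the only possible power-law exponent is 1. For a finite set of well-separated images, $\Lambda_n$ stays above a constant times $1/\log n$ until $n$ reaches a quarter of the number of images (Corollary 4.2).

## Discussion

In this model, smoothness of the membrane dynamics gives $\alpha\ge1+2/d$, and the bifurcation at spike threshold gives $\alpha\le1+2/d$. The critical exponent is shared by all the circuits we consider, trained or untrained. Observing it is therefore not, by itself, evidence that a circuit has been optimized.

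The theorems do not establish that cortex uses this mechanism. Membrane noise rounds the onset of firing [12], and adaptation straightens it [13]. We prove that the tail variances survive current noise of size $\sigma$ and counting windows of length $\tau$, for $n$ up to nearly $(\sigma+1/\tau)^{-d}$ (Theorem 5). Our constants are not sharp enough to say whether this range covers the recordings, whose exponents are themselves debated [14]. We do not treat adaptation, strong aperiodic drive, or feedback of a cell's spikes onto its own input.

The account suggests experimental tests. The exponent should not depend on training or on position in the hierarchy. It should depend on excitability class, since a jump at threshold corresponds to $1+1/d$ in one layer [4]. The range of the power law should shrink as membrane noise grows.

## Methods

### Neuron model

The phase $\theta\in\mathbb R/\mathbb Z$ obeys $\dot\theta=v(\theta,I(t))$. The neuron is **smooth** if $v$ is $C^3$, $v$ and its derivatives up to order three are bounded, and $\partial_Iv\ge0$. A smooth neuron is **class 1** if there are a proper closed arc $A$ and a constant $\kappa>0$ such that:

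- (N1) $v\ge\kappa$ for $\theta\notin A$.
- (N2) $\partial_\theta^2v\ge\kappa$ and $\partial_Iv>0$ for $\theta\in A$.
- (N3) $\min_\theta v(\theta,I)$ takes both signs as $I$ varies.

A spike is a crossing of a fixed phase outside $A$. The neuron $\dot y=y^2+\tanh I$ on $\mathbb R\cup\{\infty\}$ is class 1: choose a smooth circle coordinate that is linear in $y$ on $A=\{|y|\le2\}$.

For a continuous waveform $V$ of period 1, let $F_V(u)=\lim_{t\to\infty}\theta(t)/t$ be the firing rate under the current $V(t)+u$, with $\theta$ lifted to $\mathbb R$. This is the rotation number of the time-one map $f_u$. It is bounded and continuous in $u$. By comparison of solutions, it cannot decrease when the current is increased pointwise.

### Network model

Stimuli lie in a Borel set $S$ inside the ball of radius $1/2$ about the origin of a separable Hilbert space. Put $\phi^0_s=s$.

A cell in layer $k\in\{1,\dots,L\}$ is a triple $(z,b,w)$. Its type $z$ is drawn from any standard probability space. The variables $b,w_1,w_2,\dots$ are standard Gaussians, independent of each other and of $z$. Under stimulus $s$ the cell receives

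$$
I(t)=g_k(z,s,t)+U_s,\qquad U_s=\varepsilon\Big(b+\sum_jw_jx_j(s)\Big),
$$

where $x_j(s)$ are the coordinates of $x(s)=\phi^{k-1}_s$ in an orthonormal basis. The cell's rate, as a function of $(z,b,w)$, is a vector $\phi^k_s$ in the Hilbert space of square-integrable functions of the cell. We assume:

- (C1) $g_k$ is measurable, is continuous and 1-periodic in $t$, and satisfies $|g_k|\le M$.
- (C2) $\mathbb E_z\sup_t|g_k(z,s,t)-g_k(z,s',t)|^2\le M^2\sum_{j=0}^{k-1}\|\phi^j_s-\phi^j_{s'}\|^2$.

We write $\phi=\phi^L$. Since $L$ is arbitrary, statements about $\phi$ apply to every layer.

Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $v,M,\varepsilon,L$ and may change between lines. A subscript $p$ or $\eta$ marks further dependence.

### Eigenspectrum and quantization error

Let $\mu$ be any probability distribution on $S$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of the kernel $\langle\phi_s,\phi_{s'}\rangle$ on $L^2(\mu)$. Subtracting the mean response gives an interlacing sequence, and so changes no exponent.

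The tail $\Lambda_n=\sum_{i>n}\lambda_i$ is the least mean squared distance of $\phi_s$ from an $n$-dimensional subspace. The quantization error [15] is

$$
D_n=\inf_{s_1,\dots,s_n\in S}\mathbb E_s\min_i\|s-s_i\|^2\le1.
$$

The ensemble has **quantization dimension** $d\in(0,\infty]$ if $D_n=n^{-2/d+o(1)}$. Any distribution with a density on a compact $d$-dimensional $C^1$ submanifold has this property, as does any Ahlfors $d$-regular measure.

## Supplementary Discussion

## 1. Firing rates of single neurons

### 1.1 Square-root onset

The square-root law is classical for constant currents [9, 10]. We need a version that is uniform over waveforms.

**Theorem 1.** *For a class 1 neuron and a waveform with $|V|\le M$, there is a threshold $u_*$ with $|u_*|\le C$ such that $F_V=0$ on $(-\infty,u_*]$ and*

$$
k_1\sqrt y\le F_V(u_*+y)\le k_2\sqrt y\qquad(0\le y\le1).\tag{1}
$$

*The positive constants $k_1,k_2$ depend only on $v$ and $M$. In particular, $F_V$ has no square-integrable weak derivative near $u_*$.*

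*Proof.* By (N1), phases outside $A$ cannot be crossed backwards, so $F_V\ge0$. By (N3), $F_V(u)=0$ for $u\le-C$ and $F_V(u)>0$ for $u\ge C$. Let $u_*$ be the largest zero of $F_V$, and put $e_u(\theta)=f_u(\theta)-\theta$. Then $e_u>0$ for $u>u_*$. Hence $e_{u_*}\ge0$, and $e_{u_*}$ vanishes at some $\theta_*$ because the rate at $u_*$ is zero.

Since $\partial_\theta v$ is bounded, $v\ge\kappa/2$ within a fixed distance of the complement of $A$. A trajectory that visits this complement during $[0,1]$ therefore advances by at least $2\delta$, for a constant $\delta>0$. So wherever $e_u<2\delta$, the trajectory stays in $A$. For $u\in[u_*,u_*+1]$, the variational equations and (N2) then give

$$
e_u''=f_u'\int_0^1\partial_\theta^2v\,\frac{\partial\theta(t)}{\partial\theta(0)}\,dt\ge c,\qquad
\partial_ue_u=\int_0^1\partial_Iv\;e^{\int_t^1\partial_\theta v}\,dt\ge c.\tag{2}
$$

Take $u=u_*+y$ with $0<y\le1$. Because $c\le f_u'\le C$, the function $e_u$ varies by a bounded factor on $[\theta,f_u(\theta)]$. Each iteration thus adds between $c$ and $C$ to $\int d\theta/e_u$. Consequently $F_V(u)$ is comparable to the reciprocal of $\int_0^1d\theta/e_u$.

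Taylor's theorem gives $e_u\le C\big(y+(\theta-\theta_*)^2\big)$, so this integral is at least $c/\sqrt y$.

For the reverse bound, consider a component of $\{e_u<2\delta\}$. It is not the whole circle, since a periodic function cannot be strictly convex. On it, (2) holds for all parameters between $u_*$ and $u$. Hence $e_u\ge c\big(y+(\theta-\theta_0)^2\big)$ there, where $\theta_0$ is the minimum point. Components on which $e_u$ falls below $\delta$ have length at least $c$, so there are at most $C$ of them. The integral is therefore at most $1/\delta+C/\sqrt y$, which proves (1).

Finally, a square-integrable derivative would give $F_V(u_*+y)=o(\sqrt y)$ by Cauchy–Schwarz. ∎

### 1.2 Bounding the invariant density

We next show that the other singularities of the staircase, taken together, are no worse than the one at threshold. Herman proved that the rotation number is absolutely continuous in smooth families [16]. Graczyk proved that it is Hölder of exponent $1/2$ [17], and this exponent is generically sharp [18]. Hölder continuity and monotonicity would give only $\alpha\ge1+3/(2d)$ in the first layer, so a different estimate is needed.

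Fix $B\ge1$. Let $\mathcal F_B$ be the set of lifts $f$ of $C^3$ circle diffeomorphisms with $f'\ge1/B$ and $|f'|,|f''|,|f'''|\le B$. In Lemma 1 and Theorem 2, constants depend only on $B$.

**Lemma 1.** *There are $C\ge1$ and $0<\zeta<1$ with the following property. Suppose $f\in\mathcal F_B$ has irrational rotation number $\omega$, with continued fraction $[a_0;a_1,a_2,\dots]$. Then its invariant probability measure $\nu$, lifted to $\mathbb R$, satisfies $\nu(J)\le H(\omega)|J|$ for every interval $J$, where*

$$
H(\omega)=\prod_{n\ge0}\min\big\{Ca_{n+1},\ \exp(C\zeta^na_{n+1})\big\}.
$$

Steps 1 and 2 below follow Herman [19] and Yoccoz [20], and are included to show that the constants are uniform. Step 3 ensures that a large partial quotient enters only to the first power. This is what lets us reach every $p<2$.

*Proof.* We may assume $0<\omega<1$. Let $p_n/q_n$ be the convergents, with $(p_{-1},q_{-1})=(1,0)$. Define

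$$
P_n=f^{q_n}-p_n,\qquad \omega_n=q_n\omega-p_n,\qquad \delta_n=|\omega_n|.
$$

The signs of $\omega_n$ alternate, and $\delta_{n-1}=a_{n+1}\delta_n+\delta_{n+1}$. Let $J_n(x)$ be the interval between $x$ and $P_n(x)$, so that $\nu(J_n(x))=\delta_n$. Let $m_n(x)$ be its length, with minimum $\underline m_n$ and maximum $\overline m_n$ over $x$.

We use the following facts from Denjoy theory [19].

- The map $f$ is topologically conjugate to rotation by $\omega$.
- The intervals $f^jJ_n(x)$, for $0\le j<q_{n+1}$, have disjoint interiors modulo 1. The same iterates of $J_n(x)\cup P_nJ_n(x)$ cover the circle.
- $|\log P_n'|$ is at most the total variation of $\log f'$, and so at most $C$.

Disjointness bounds the variation of $\log(f^j)'$ on $J_n(x)$ for $j\le q_{n+1}$. Thus

$$
(f^j)'(x)\le C\,\frac{m_n(f^jx)}{m_n(x)}\quad(j\le q_{n+1}),\qquad\sum_{j<q_{n+1}}m_n(f^jx)\le1.\tag{3}
$$

Since $\delta_n>2\delta_{n+2}$, the interval $J_n(x)$ contains both $J_{n+2}(x)$ and its image under $P_{n+2}$. Hence $m_n\ge(1+c)m_{n+2}$, and $\overline m_n\le C\zeta^{2n}$ for some $\zeta<1$.

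Fix $n\ge0$, write $a=a_{n+1}$, and let $x_*$ minimize $m_n$. Then $P_n'(x_*)=1$.

*Step 1: $|\log P_n'|\le C\zeta^n$.* The Schwarzian derivative $\mathcal Sf=(f''/f')'-\frac12(f''/f')^2$ obeys

$$
\mathcal Sf^j=\sum_{i<j}(\mathcal Sf\circ f^i)\,\big((f^i)'\big)^2.
$$

By (3), $|\mathcal Sf^j|\le C\overline m_n/\underline m_n^2$ for $j\le q_{n+1}$. The periodic function $(\log(f^j)')'$ has zero derivative where its modulus is largest. Evaluating the Schwarzian there shows that this modulus is at most $C\zeta^n/\underline m_n$.

Put $J=J_n(x_*)\cup P_nJ_n(x_*)$. The interval $J\cup P_nJ$ has length at most $C\underline m_n$, so each $\log(f^j)'$ with $j\le q_{n+1}$ varies on it by at most $C\zeta^n$. In particular $|\log P_n'|\le C\zeta^n$ on $J$. Every point equals $f^j(y)$ modulo 1 for some $y\in J$ and $j<q_{n+1}$, and

$$
\log P_n'(f^jy)=\log P_n'(y)+\log(f^j)'(P_ny)-\log(f^j)'(y).
$$

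This proves the claim.

Now set $R_n=\delta_n/\underline m_n$, so that $R_{-1}=1$.

*Step 2: $R_n\le R_{n-1}\exp(C\zeta^na)$.* Let $\chi$ be the lifted conjugacy with $\chi(t+\omega)=f(\chi(t))$ and $\chi(0)=x_*$. Taking a primitive of $\chi$ shows that

$$
\int_0^{\omega_{n-1}}\big(\chi(t+\omega_n)-\chi(t)\big)\,dt=\int_0^{\omega_n}\big(\chi(t+\omega_{n-1})-\chi(t)\big)\,dt.
$$

The integrands have constant signs, and their moduli are $m_n\circ\chi$ and $m_{n-1}\circ\chi$. So some $y\in J_{n-1}(x_*)$ satisfies $\delta_{n-1}m_n(y)\ge\delta_n\underline m_{n-1}$.

Since $\delta_{n-1}<(a+1)\delta_n$, we can write $y=P_n^{-k}(y')$ with $y'\in J_n(x_*)$ and $0\le k\le a+1$. Step 1 gives $m_n(y')\le(1+C\zeta^n)\underline m_n$ and $m_n(y)\le e^{Ck\zeta^n}m_n(y')$. Combining the three inequalities proves the claim.

*Step 3: $R_n\le CaR_{n-1}$.* This is immediate if $\underline m_n\ge\underline m_{n-1}$, so assume otherwise. Applying (3) at level $n-1$ to

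$$
P_n''/P_n'=\sum_{j<q_n}\big((f''/f')\circ f^j\big)\,(f^j)'
$$

gives $|P_n''|\le C/\underline m_{n-1}$.

Take the subinterval of $J_{n-1}(x_*)$ that has endpoint $x_*$ and length $\ell=(\underline m_n\underline m_{n-1})^{1/2}$. Taylor expansion at $x_*$ gives $m_n\le C\underline m_n$ on this subinterval. Its $\nu$-measure is less than $(a+1)\delta_n$, so the $P_n$-orbit of its other endpoint crosses it in at most $a+1$ steps. Hence $\ell\le Ca\,\underline m_n$, that is, $\underline m_{n-1}\le Ca^2\underline m_n$. Since $\delta_n\le\delta_{n-1}/a$, the claim follows.

Steps 2 and 3 give $R_n\le H(\omega)$ for all $n$. Any interval $J$ is covered by at most $|J|/\underline m_n+1$ consecutive intervals $J_n(x)$. Thus $\nu(J)\le R_n|J|+\delta_n$, and we let $n\to\infty$. ∎

### 1.3 The gain has all moments below the second

For a random rotation number, partial quotients exceed $k$ with probability of order $1/k$. Lemma 1 therefore gives $H$ finite moments of every order below 1. Changing variables from rotation number to current raises the order by one.

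**Theorem 2.** *Let $f_u\in\mathcal F_B$, for $u$ in an interval, satisfy $0\le f_{u'}-f_u\le B(u'-u)$ whenever $u<u'$. Then the rotation number $\rho(u)$ is locally absolutely continuous, and for $1<p<2$,*

$$
\int_{u_0}^{u_1}\rho'(u)^p\,du\le C_p\big(1+\rho(u_1)-\rho(u_0)\big).
$$

*Proof.* Put $\beta=p-1<1$, and let $\omega$ be uniform on $(0,1)$. Given $a_1,\dots,a_n$, the probability that $a_{n+1}\ge k$ is at most $2/k$ [21].

Let $H_n$ be the $n$th factor of $H$. If $a_{n+1}\le\zeta^{-n}$, then $H_n^\beta\le1+C\zeta^na_{n+1}$. Otherwise we use $H_n^\beta\le Ca_{n+1}^\beta$. It follows that

$$
\mathbb E[H_n^\beta\mid a_1,\dots,a_n]\le1+C(n+1)\zeta^n+C_p\zeta^{n(1-\beta)}.
$$

The excesses over 1 are summable. Successive conditioning and monotone convergence give $\int_0^1H^\beta\,d\omega\le C_p$.

Suppose $\omega=\rho(u)$ is irrational. Let $h$ be the distribution function of the lifted invariant measure of $f_u$, so that $h\circ f_u=h+\omega$. By Lemma 1,

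$$
|h(f_{u'}x)-h(x)-\omega|\le BH(\omega)|u'-u|\quad\text{for all }x.
$$

Average this along an orbit of $f_{u'}$. Since $h(x)-x$ is bounded,

$$
|\rho(u')-\rho(u)|\le BH(\rho(u))\,|u'-u|.\tag{4}
$$

The function $\rho$ is continuous and nondecreasing, so it maps the Stieltjes measure $d\rho$ to Lebesgue measure on its range. By (4), its upper derivative is finite $d\rho$-almost everywhere. The singular part of $d\rho$ is carried by points of infinite derivative, and therefore vanishes. Finally,

$$
\int_{u_0}^{u_1}\rho'^{\,p}\,du=\int_{u_0}^{u_1}\rho'^{\,\beta}\,d\rho\le B^\beta\int_{\rho(u_0)}^{\rho(u_1)}H^\beta\,d\omega,
$$

and $H$ has period 1. ∎

The time-one maps of a smooth neuron satisfy these hypotheses, with $B$ depending only on $v$. Theorem 1 therefore shows that the conclusion fails for $p=2$.

**Corollary 2.1.** *For a smooth neuron, any waveform $V$, any $t>0$ and $1<p<2$,*

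$$
\int_{\mathbb R}\big(F_V(u+t)-F_V(u)\big)^2du\le C_p\,t^p.
$$

*Proof.* Since $F_V$ is bounded, the integrand is at most $C|F_V(u+t)-F_V(u)|^p$. By Hölder's inequality, the integral of this is at most $Ct^p\int F_V'^{\,p}$. Theorem 2 and the boundedness of $F_V$ bound the last integral. ∎

## 2. Relating spike onset to eigenspectrum decay

### 2.1 Summary of results

Theorem 3 shows that the code nearly preserves distances, which yields the upper bound on $\Lambda_n$. Distances alone cannot yield a lower bound, because a linear code preserves them too. Lemma 2 supplies what is missing: the response to a stimulus stays away from linear combinations of responses to other stimuli. Lemma 3 turns this into a statement about eigenvalues, and Theorem 4 combines the three.

We use two facts about a single layer. First, its input $x(s)$ has bounded norm, so $U_s$ is a centered Gaussian with variance between $c$ and $C$. Second, writing $x=x(s)$ and $x'=x(s')$,

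$$
\operatorname{Var}(U_s\mid U_{s'})=\varepsilon^2\,\frac{(1+\|x\|^2)(1+\|x'\|^2)-(1+\langle x,x'\rangle)^2}{1+\|x'\|^2}\ge c\|x-x'\|^2.\tag{5}
$$

Given $z$ and $s$, we write $F$ for the rate curve of the waveform $g_k(z,s,\cdot)$, and $u_*$ for its threshold. Thus $\phi^k_s=F(U_s)$.

### 2.2 Neither differentiable nor fractal

**Theorem 3.** *In a class 1 network satisfying (C1) and (C2), for $s\ne s'$ and $0<\eta<1$,*

$$
c\,\|s-s'\|^2\log\frac e{\|s-s'\|}\le\|\phi_s-\phi_{s'}\|^2\le C_\eta\|s-s'\|^{2(1-\eta)}.
$$

*The upper bound holds for all smooth neurons. The lower bound does not need (C2).*

*Proof.* For the upper bound, consider layer $k$, fix $z$ and $w$, and put

$$
\Delta=\sup_t|g_k(z,s,t)-g_k(z,s',t)|+|U_s-U_{s'}|.
$$

This quantity does not depend on $b$. The rates under both stimuli lie between $F(U_s-\Delta)$ and $F(U_s+\Delta)$. Since $b$ has a bounded density, Corollary 2.1 bounds their mean squared difference over $b$ by $C_p\Delta^p$. Jensen's inequality and (C2) then give

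$$
\|\phi^k_s-\phi^k_{s'}\|^2\le C_p\Big(\sum_{j<k}\|\phi^j_s-\phi^j_{s'}\|^2\Big)^{p/2}.
$$

Induction yields the exponent $2(p/2)^L$, and we take $p$ close to 2.

For the lower bound, we first show that

$$
\int_{u_*}^{u_*+1}\big(F(u+t)-F(u)\big)^2du\ge c\,t^2\log(e+1/t)\qquad(0<t\le C).\tag{6}
$$

Let $K=(2k_2/k_1)^2$ and $y=(2K)^{-j}$ with $j\ge1$. By (1), $F(u_*+Ky)-F(u_*+y)\ge k_2\sqrt y$. If $t\le y/2$, monotonicity gives

$$
\int_{u_*+y/2}^{u_*+Ky}\big(F(u+t)-F(u)\big)\,du\ge t\,k_2\sqrt y.
$$

By Cauchy–Schwarz, this interval contributes at least $ct^2$ to (6). The intervals for different $j$ have disjoint interiors, and for small $t$ at least $c\log(1/t)$ of them satisfy $t\le y/2$. This proves (6) for small $t$. The remaining values follow because the left side is nondecreasing in $t$.

Now $\phi^k_{s'}$ is a function of $z$ and $U_{s'}$. Let $U^{(1)},U^{(2)}$ be conditionally independent copies of $U_s$ given $U_{s'}$. Then

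$$
\|\phi^k_s-\phi^k_{s'}\|^2\ge\mathbb E\operatorname{Var}\big(F(U_s)\mid z,U_{s'}\big)=\tfrac12\,\mathbb E\big(F(U^{(1)})-F(U^{(2)})\big)^2.
$$

Let $\varsigma^2$ be the conditional variance in (5). The difference of the two copies is $N(0,2\varsigma^2)$. It is independent of their midpoint, a centered Gaussian with variance between $c$ and $C$.

Restrict to the event that the difference lies in $[\varsigma,2\varsigma]$, and apply (6) and (5). With $r=\|x(s)-x(s')\|$, we get

$$
\|\phi^k_s-\phi^k_{s'}\|^2\ge c\,r^2\log(e+1/r).
$$

Keep the logarithm in layer 1 and discard it in later layers. ∎

Thus $\phi$ has a Lipschitz inverse and is Hölder of every exponent below 1, so it preserves upper Minkowski dimension. Its difference quotients nevertheless diverge whenever $s'\to s$.

### 2.3 New stimuli evoke new dimensions

The cells that sit just at threshold for a stimulus carry a pattern of activity that other stimuli do not reproduce. We detect this pattern with a test function whose spectrum has a gap. Fourier test functions are used in a similar way to prove local nondeterminism of Gaussian fields [22].

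**Lemma 2.** *Consider layer $k$ of a class 1 network satisfying (C1). Suppose $\|x(s)-x(s_i)\|\ge r$ for $i=1,\dots,m$, where $0<r\le1$. Suppose also that $\sum_i|\beta_i|\le Q$, where $Q\ge1$. Then*

$$
\Big\|\phi^k_s-\sum_i\beta_i\phi^k_{s_i}\Big\|^2\ge\frac{c\,r^2}{\log(eQ/r)}.
$$

*Proof.* Let $\mathcal G$ be the space of real Schwartz functions whose Fourier transforms vanish on $[-1,1]$. We claim that their restrictions are dense in $L^1\big((0,\infty),\sqrt t\,dt\big)$. If not, the Hahn–Banach theorem gives a nonzero function of polynomial growth that vanishes on $(-\infty,0)$ and annihilates $\mathcal G$. Its Fourier transform is supported in $[-1,1]$, so by the Paley–Wiener–Schwartz theorem it agrees almost everywhere with an entire function. It must then be zero, a contradiction.

Let $\pi_s$ be the density of $U_s$. For $T\ge1$, put

$$
G(t)=\sqrt T\,F(u_*+t/T)\,\pi_s(u_*+t/T).
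$$

Theorem 1 and the boundedness of $F$ give three properties, uniformly in $z$, $s$ and $T$:

- $G(t)=0$ for $t\le0$;
- $0\le G(t)\le C\sqrt t$ for $t>0$;
- $G(t)\ge c\sqrt t$ for $0<t\le1$.

In particular $\int_0^\infty e^{-t}G(t)\,dt\ge c$. Choose $\psi\in\mathcal G$ close enough to $e^{-t}$ in the weighted norm above. Then $\int\psi G\ge c$ for all these functions $G$ at once.

Define a readout weight for each cell by $\Psi=\sqrt T\,\psi\big(T(U_s-u_*)\big)$. Conditioning on $z$ and changing variables gives

$$
\|\Psi\|\le C,\qquad\langle\Psi,\phi^k_s\rangle=\frac1T\,\mathbb E_z\int\psi G\ge\frac cT.
$$

Next condition on $z$ and $U_{s_i}$, which determine the bounded rate $\phi^k_{s_i}$. By (5), $U_s$ remains Gaussian with variance at least $cr^2$. Express $\psi$ by Fourier inversion. It contains only frequencies of modulus at least 1, so

$$
|\langle\Psi,\phi^k_{s_i}\rangle|\le C\sqrt T\,e^{-cT^2r^2}.
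$$

Put $\ell=\log(eQ/r)\ge1$ and $T=K\sqrt\ell/r$, with $K\ge1$. Then $QT^{3/2}\le K^{3/2}e^{3\ell}$. For a large enough constant $K$,

$$
\Big\langle\Psi,\ \phi^k_s-\sum_i\beta_i\phi^k_{s_i}\Big\rangle\ge\frac{c-CK^{3/2}e^{(3-cK^2)\ell}}T\ge\frac c{2T}.
$$

Cauchy–Schwarz completes the proof. ∎

The next lemma says that principal components can be replaced by actual responses. It is the volume sampling bound of [23, 24], with the coefficients also controlled.

**Lemma 3.** *Let $\phi$ be any bounded code with $\lambda_1>0$, and let $n\ge1$. There are random stimuli $s_1,\dots,s_m$, with $m\le2n$ and independent of $s\sim\mu$, such that the orthogonal projection $\sum_i\beta_i\phi_{s_i}$ of $\phi_s$ onto the span of their responses satisfies*

$$
\mathbb E\Big\|\phi_s-\sum_i\beta_i\phi_{s_i}\Big\|^2\le2\Lambda_n,\qquad\mathbb E\sum_i|\beta_i|\le2n.
$$

*Proof.* Let $W(s_1,\dots,s_j)$ be the Gram determinant of the responses. Let $E_j$ be the $j$th elementary symmetric function of the eigenvalues. Expanding in eigenfunctions and applying the Cauchy–Binet formula gives $\int W\,d\mu^j=j!\,E_j$.

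Let $m$ be the smaller of $2n$ and the rank of the kernel. Draw $(s_1,\dots,s_m)$ with density $W/(m!\,E_m)$ relative to $\mu^m$. Adjoining $s$ multiplies $W$ by the squared residual, so the mean squared residual is $(m+1)E_{m+1}/E_m$.

This is zero if $m$ is the rank. If $m=2n$, every set of $m+1$ indices contains at least $n+1$ indices larger than $n$. Hence $(n+1)E_{m+1}\le\Lambda_nE_m$, which gives the first bound.

By Cramer's rule, $\beta_i^2\,W(s_1,\dots,s_m)$ is the Gram determinant obtained on replacing $\phi_{s_i}$ by the projection of $\phi_s$. Projection does not increase volume, so this is at most the value of $W$ with $s$ in place of $s_i$. Integrating gives $\mathbb E\beta_i^2\le1$, and the second bound follows. ∎

### 2.4 The eigenspectrum

**Theorem 4.** *In a class 1 network satisfying (C1) and (C2), for every distribution $\mu$ on $S$, every $n\ge1$ and every $0<\eta<1$,*

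$$
\frac{c\,D_{2n}}{\log(en/D_{2n})}\le\Lambda_n\le C_\eta D_n^{1-\eta}.
$$

*The left side is read as 0 if $D_{2n}=0$. The upper bound holds for all smooth neurons. The lower bound does not need (C2).*

*Proof.* For the upper bound, approximate $\phi_s$ by the response to the nearest of $n$ prototypes. These responses span at most $n$ dimensions. Theorem 3 and Jensen's inequality give

$$
\Lambda_n\le C_\eta\Big(\mathbb E\min_i\|s-s_i\|^2\Big)^{1-\eta},
$$

and we optimize over the prototypes.

For the lower bound, write $D=D_{2n}>0$ and take the stimuli of Lemma 3. Put $R=\min_i\|s-s_i\|$. Then $R\le1$ and $\mathbb ER^2\ge D$.

Let $\Omega$ be the event that $R^2\ge D/4$ and $\sum_i|\beta_i|\le8n/D$. By Markov's inequality, the second condition fails with probability at most $D/4$. Therefore

$$
\mathbb E[R^2\mathbf 1_\Omega]\ge D-D/4-D/4=D/2.
$$

The input to layer $L$ satisfies $\|x(s)-x(s_i)\|\ge cR$ with $c\le1$. This is immediate for $L=1$, and follows from Theorem 3 otherwise. On $\Omega$, Lemma 2 with $r=cR$ and $Q=8n/D$ bounds the squared residual below by $cR^2/\log(en/D)$. Taking expectations and using Lemma 3 gives $2\Lambda_n\ge cD/\log(en/D)$. ∎

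**Corollary 4.1.** *Under the assumptions of Theorem 4, an ensemble of quantization dimension $d\in(0,\infty)$ has*

$$
\lambda_n=n^{-1-2/d+o(1)}.
$$

*If $d=\infty$, then $\lambda_n=o(1/n)$, but $\lambda_n=O(n^{-\alpha})$ fails for every $\alpha>1$.*

*Proof.* Theorem 4 gives $\Lambda_n=n^{-2/d+o(1)}$. The upper bounds follow from $\lambda_{2n}\le\Lambda_n/n$ and $\Lambda_n\to0$.

If $d<\infty$, fix $\eta>0$ and put $m=\lceil n^{1+\eta}\rceil$. For large $n$, we have $m\lambda_n\ge\Lambda_n-\Lambda_m\ge\Lambda_n/2$. Since $\eta$ is arbitrary, this is the matching lower bound.

If $d=\infty$, a bound $\lambda_n=O(n^{-\alpha})$ with $\alpha>1$ would give $\Lambda_n=O(n^{1-\alpha})$, contradicting $\Lambda_n=n^{-o(1)}$. ∎

**Corollary 4.2.** *Under the assumptions of Theorem 4, let $\mu$ be uniform on $P$ stimuli whose mutual distances are at least $r>0$. Then $\Lambda_n\ge c\,r^2/\log(en/r)$ for all $n\le P/4$.*

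*Proof.* Any choice of $2n$ prototypes leaves at least half of the stimuli at distance $r/2$ or more, because an open ball of radius $r/2$ contains at most one stimulus. Thus $D_{2n}\ge r^2/8$. The lower bound in Theorem 4 is increasing in $D_{2n}$. ∎

**Example 1.** The mechanism can be seen directly in a symmetric code without jitter. Let $s$ be the direction of a grating, and let a cell with preferred direction $z$ obey $\dot y=y^2+\cos(s-z)$. Its rate is $\pi^{-1}\sqrt{\max(0,\cos(s-z))}$. If $s$ and $z$ are uniform, the eigenvalues are the squared Fourier coefficients of this tuning curve. At frequency $j\ge1$ the coefficient has modulus proportional to $\Gamma(j/2-1/4)/\Gamma(j/2+5/4)$, which is of order $j^{-3/2}$. The eigenvalues thus decay as $n^{-3}$, the borderline case constructed by hand in Example 2 of [1].

## 3. Noise and finite recordings

Experiments count spikes for a finite time, in noisy cells, from a finite sample of the population. The last theorem bounds the effect of each.

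**Theorem 5.** *Consider a class 1 network satisfying (C1). On each trial, let each cell of layer $L$ start from an arbitrary phase and receive an extra continuous current $\xi(t)$. Assume that $\xi$ is independent of the cell's own offset $b$ given $z$ and $w$, and that $\mathbb E\sup_{0\le t\le\tau}\xi(t)^2\le\sigma^2$ for every stimulus, where $\tau\ge1$. Let $\tilde\phi_s$ be the expected spike count in $[0,\tau]$ divided by $\tau$, with eigenvalue tails $\tilde\Lambda_n$. Then, for all $n\ge1$ and $0<\eta<1/2$,*

$$
\big|\tilde\Lambda_n^{1/2}-\Lambda_n^{1/2}\big|\le C_\eta\,\sigma^{1-\eta}+C/\tau.
$$

*If the kernel of $\tilde\phi$ is averaged over only $N$ independently sampled cells, its tails $\hat\Lambda_n$ satisfy $\mathbb E|\hat\Lambda_n-\tilde\Lambda_n|\le C\sqrt{n/N}$.*

*Proof.* Put $\Delta=\sup_t|\xi(t)|$. The noisy phase lies between the solutions obtained by replacing $\xi$ with $-\Delta$ and with $+\Delta$.

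A lifted circle homeomorphism with rotation number $\rho$ satisfies $|f^j(\theta)-\theta-j\rho|\le1$. Since $v$ is bounded, the two comparison solutions advance by $\tau F(U_s\pm\Delta)$, up to an error $C$. The spike count differs from the phase advance by at most 1. The measured rate therefore differs from $\phi_s$ by at most

$$
F(U_s+\Delta)-F(U_s-\Delta)+C/\tau.
$$

Average over $b$ using Corollary 2.1 with $p=2-2\eta$, and then apply Jensen's inequality. This gives $\|\tilde\phi_s-\phi_s\|\le C_\eta\sigma^{1-\eta}+C/\tau$. Now $\Lambda_n^{1/2}$ is the Hilbert–Schmidt distance from the code to the codes of rank at most $n$, so the first claim follows from the triangle inequality.

The sampled kernel operator is an average of $N$ independent rank-one operators of bounded norm. Its errors in trace and in Hilbert–Schmidt norm therefore have mean at most $C/\sqrt N$. The sum of the top $n$ eigenvalues changes by at most $\sqrt n$ times the Hilbert–Schmidt error, which proves the second claim. ∎

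For an ensemble of finite dimension $d$ and any $d'<d$, Theorems 4 and 5 show that $\tilde\Lambda_n/\Lambda_n\to1$ as $\sigma+1/\tau\to0$, uniformly over $n\le(\sigma+1/\tau)^{-d'}$. For the well-separated images of Corollary 4.2 the requirement is milder: the lower bound persists whenever $\sigma^{1-\eta}+1/\tau$ is below a small constant times $r/\sqrt{\log(en/r)}$.
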